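# Marginalizing and conditioning in MC graphs: a short proof

Claude

*Autonomous unpublished manuscript*

A short proof is given of Koster's theorem that the class of MC graphs is closed under marginalizing and conditioning, with the vertices removed by local rules in any order. A graph is treated as a binary relation between heads and tails. Marginalizing, conditioning and testing for separation then become instances of one operation on relations, and the theorem follows from one identity and one inclusion.

*Keywords:* conditional independence; graphical Markov model; Markov property; MC graph; regular algebra; separation

## 1. Introduction

A graphical Markov model translates the separation statements of a graph into conditional independence statements. When the variables in a set $m$ are ignored and those in a set $c$ are held fixed, one would like to have a graph which does the same for the variables that remain. Koster (2002) constructed such a graph, $G^{m\cdot c}$, for every MC graph $G$. He gave one local rule for marginalizing over a vertex and another for conditioning on a vertex, and established three results.

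(i) The outcome does not depend on the order in which the rules are applied, and its edges correspond to certain paths of $G$ (his Proposition 3.11 and Corollary 3.12).

(ii) Separation by $d$ in $G^{m\cdot c}$ is equivalent to separation by $c\cup d$ in $G$ (his Theorem 3.13).

(iii) The Markov property passes from $G$ to $G^{m\cdot c}$ (his Theorem 4.2).

The purpose of this paper is to prove all three, for arbitrary MC graphs and directly from the definitions, by a simpler argument.

Earlier work follows two lines. In the first, one vertex is removed and open paths are traced through the change, once for marginalizing and once for conditioning (Koster 2002; see also Hyttinen *et al.* 2014; Forré and Mooij 2018). In the second, whole sets of vertices are removed, and two successive removals are shown to amount to one (Richardson and Spirtes 2002; Sadeghi 2013; Zhao 2024). The latter papers treat restricted classes of graphs, but it is their plan, and particularly Sadeghi's, that we adopt.

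The simplification comes from working with the *ends* of edges instead of with vertices. The edges of the graph form one relation between ends. The rule which says when a path may pass through a vertex forms a second relation, which does not depend on the edges, and to which $m$ and $c$ contribute by set union. Removing vertices in two stages is then a matter of placing brackets in a product of these relations. Apart from one observation about self loops, this step does not distinguish between types of edge, between colliders and non-colliders, or between marginalizing and conditioning.

Section 2 contains the definitions and the two facts on which the proof rests. Results (i) and (ii) are proved in Section 3, and (iii) in Section 4. In Section 5 the argument is compared with earlier ones and its ingredients are attributed.

## 2. MC graphs

Let $V$ be a finite set of *vertices*. An *end* is an element of $V\times\{\text{head},\text{tail}\}$. We say that the end $(i,\alpha)$ is *at* $i$, and that it *lies in* a set $a\subseteq V$ if $i\in a$. An *edge* joins two ends, which may coincide. The arrow $i\to j$ joins the tail at $i$ to the head at $j$, the arc $i\leftrightarrow j$ joins two heads, and the line $i-j$ joins two tails. A pair of ends at the same vertex is a *self loop*, and a self loop is *void* if at least one of its ends is a head.

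An *MC graph* $G=(V,E)$ consists of $V$ and any set $E$ of edges without void self loops, as in Koster (2002, Convention 2.7). Thus the only self loop allowed at $k$ is $k-k$. We regard $E$ as a symmetric relation on the set of ends.

A *path* from $p_1$ to $q_n$ is a sequence $(p_1,q_1),\ldots,(p_n,q_n)$ of $n\geqslant1$ pairs in $E$ such that, for $1\leqslant r<n$, the ends $q_r$ and $p_{r+1}$ are at the same vertex. That vertex is an *intermediate point* of the path. It occurs there as a *collider* if $q_r$ and $p_{r+1}$ are both heads, and as a *non-collider* otherwise. Vertices and edges may be repeated. For disjoint $m,c\subseteq V$, an *$(m,c)$-path* is a path whose non-colliders are all in $m$ and whose colliders are all in $c$.

**Definition 2.1.** *Separation.* A path is *open given* $c$ if it is a $(V\setminus c,c)$-path. For pairwise disjoint $a,b,c\subseteq V$, the sets $a$ and $b$ are *separated by* $c$ if no path from an end in $a$ to an end in $b$ is open given $c$.

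Let $T_{m,c}$ be the set of pairs of ends at a common vertex $k$ such that

- $k\in m$ and at least one of the two ends is a tail, or
- $k\in c$ and both ends are heads.

Write composition of relations as a product, and for any two relations $R$ and $T$ put

$$R*T:=R\ \cup\ RTR\ \cup\ RTRTR\ \cup\ \cdots .$$

By these definitions, $(p,q)\in E*T_{m,c}$ if and only if $G$ has an $(m,c)$-path from $p$ to $q$.

**Fact 2.2.** *For any relations $R$, $T$ and $T'$, we have $(R*T)*T'=R*(T\cup T')$.*

**Proof.** Products distribute over unions. Hence each side is the union of all products $RX_1RX_2\cdots X_nR$ with $n\geqslant0$ and $X_r\in\{T,T'\}$. On the left, such a product is obtained by bracketing the stretches separated by the factors $T'$. □

**Fact 2.3.** *Let $T=T_{m,c}$, and let $L$ be the relation consisting of all void self loops. Then $TLT\subseteq T$.*

**Proof.** If $p\,T\,q\,L\,q'\,T\,p'$, then all four ends are at one vertex $k\in m\cup c$. If $k\in c$, then $p$ and $p'$ are heads. If $k\in m$, then $p$ or $p'$ is a tail, because $q$ or $q'$ is a head. □

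## 3. Marginalizing and conditioning

We use a single operation, which removes any number of vertices at once. Koster's rules will be the case in which one vertex is removed. Separation of $a$ and $b$ will be the case in which all vertices outside $a\cup b$ are removed.

**Definition 3.1.** For disjoint $m,c\subseteq V$, let $G[m,c]$ be the graph on $s=V\setminus(m\cup c)$ whose edges are the non-void pairs in $E*T_{m,c}$ with both ends in $s$.

Since $E$ and $T_{m,c}$ are symmetric, so is $E*T_{m,c}$, and $G[m,c]$ is an MC graph. Note that $G[\varnothing,\varnothing]=G$.

### 3.1. Removing one vertex

Koster's rules for removing a vertex $k$ are as follows. Consider any two edges $(p,q)$ and $(q',p')$, possibly the same edge, with $q$ and $q'$ at $k$ and with neither $p$ nor $p'$ at $k$. Add the edge $(p,p')$ when Table 1 says so, unless it is void. After this has been done for all such pairs, delete $k$ and the edges at $k$.

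**Table 1.** Whether the edge $(p,p')$ is added. The first row covers the twelve unboxed entries of Koster's Table 1, and the second row covers its four boxed entries.

| The ends $q$ and $q'$ | Marginalizing over $k$ | Conditioning on $k$ |
|---|---|---|
| at least one tail | yes | no |
| two heads | if and only if $k-k$ is an edge | yes |

**Example 3.2.** Let $G$ have the edges $1\to3$, $2\to3$ and $3\to4$, and let $m=\{3\}$ and $c=\{4\}$. Conditioning on 4 creates $3-3$, after which marginalizing over 3 leaves $1-1$, $1-2$ and $2-2$. In the other order, marginalizing over 3 gives $1\to4\leftarrow2$, the void self loop $4\leftrightarrow4$ being dropped, and conditioning on 4 leaves the same three lines. The line $1-2$ records the $(m,c)$-path $1\to3\to4\leftarrow3\leftarrow2$.

**Lemma 3.3.** *Marginalizing over $k$ gives $G[\{k\},\varnothing]$, and conditioning on $k$ gives $G[\varnothing,\{k\}]$.*

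**Proof.** Consider a path which starts and finishes outside $k$ and has no intermediate point other than $k$. Either it is a single edge, which both rules keep, or it consists of $(p,q)$, then $n\geqslant0$ copies of $k-k$, then $(q',p')$. If $n=0$, then $k$ is a collider exactly when $q$ and $q'$ are heads. If $n>0$, every occurrence of $k$ is a non-collider. This is Table 1. □

### 3.2. Removing several vertices

**Proposition 3.4.** *If $m$, $c$, $m'$ and $c'$ are pairwise disjoint subsets of $V$, then*

$$G[m,c]\,[m',c']=G[m\cup m',\,c\cup c'].$$

**Proof.** Put $T=T_{m,c}$, $T'=T_{m',c'}$ and $R=E*T$, and write $G[m,c]=(s,F)$. Since $T_{m\cup m',c\cup c'}=T\cup T'$, Fact 2.2 gives

$$E*T_{m\cup m',\,c\cup c'}=R*T'.$$

Both graphs in the statement have the vertex set $s'=s\setminus(m'\cup c')$. So we must show that $F*T'$ and $R*T'$ contain the same non-void pairs with both ends in $s'$. One inclusion follows from $F\subseteq R$. For the other, take such a pair $(p,q)\in R*T'$ and a shortest chain

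$$p=p_1\ R\ q_1\ T'\ p_2\ R\ q_2\ T'\cdots T'\ p_n\ R\ q_n=q.$$

Every term other than the first and the last lies in $m'\cup c'$, so all terms lie in $s$. Moreover, no pair $(p_r,q_r)$ is void. For $n=1$ this was assumed. For $n>1$ the first and last pairs have one end in $s'$ and one in $m'\cup c'$, so they are not self loops, and a void pair in between would allow the chain to be shortened by Fact 2.3. Hence every $(p_r,q_r)$ is in $F$, and $(p,q)\in F*T'$. □

**Corollary 3.5.** *Let $m$ and $c$ be disjoint subsets of $V$. Marginalize over the vertices of $m$ and condition on those of $c$, one at a time, in any order and with the two kinds of step interleaved in any way. The resulting graph, denoted by $G^{m\cdot c}$, is always $G[m,c]$. Thus a non-void pair of ends outside $m\cup c$ is an edge of $G^{m\cdot c}$ if and only if these ends are joined by an $(m,c)$-path in $G$.*

**Proof.** By Lemma 3.3 each step is an instance of Definition 3.1, and Proposition 3.4 merges consecutive steps. □

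### 3.3. Separation

**Lemma 3.6.** *Let $a$, $b$ and $c$ be pairwise disjoint subsets of $V$. Then $a$ and $b$ are separated by $c$ in $G$ if and only if $G[V\setminus(a\cup b\cup c),\,c]$ has no edge between $a$ and $b$.*

**Proof.** By Definition 3.1, such an edge exists exactly when some path from $a$ to $b$ is open given $c$ and has no intermediate point in $a\cup b$. Every open path from $a$ to $b$ contains a stretch of this kind: stop at the first visit to $b$, and start at the last visit to $a$ before it. □

**Theorem 3.7.** *Let $G=(V,E)$ be an MC graph, and let $a$, $b$, $d$, $m$ and $c$ be pairwise disjoint subsets of $V$. Then $c\cup d$ separates $a$ and $b$ in $G$ if and only if $d$ separates them in $G^{m\cdot c}$.*

**Proof.** Let $u=V\setminus(a\cup b\cup d\cup m\cup c)$. By Lemma 3.6, the two statements say that there is no edge between $a$ and $b$ in $G[m\cup u,\,c\cup d]$ and in $G^{m\cdot c}[u,d]$, respectively. By Corollary 3.5 and Proposition 3.4 these are the same graph. □

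## 4. The Markov property for MC graphs

Let $X=(X_i:i\in V)$ have distribution $P$. For $a\subseteq V$, write $X_a=(X_i:i\in a)$ and let $P_a$ be its distribution, with $X_\varnothing$ constant. As in Koster (2002), we assume that regular conditional distributions exist, and that two versions of one agree as measures outside a null set. This holds, for example, in standard Borel spaces.

**Definition 4.1.** *Markov property.* The distribution $P$ is *$G$-Markov* if $X_a$ and $X_b$ are conditionally independent given $X_c$ whenever $a$ and $b$ are separated by $c$ in $G$.

**Theorem 4.2.** *For an MC graph $G=(V,E)$ the following are equivalent:*

(i) *$P$ is $G$-Markov.*

(ii) *For all disjoint $m,c\subseteq V$, with $s=V\setminus(m\cup c)$, the conditional distribution $P_{X_s|X_c=x_c}$ is $G^{m\cdot c}$-Markov for $P_c$-almost every $x_c$.*

**Proof.** Statement (i) is the case $m=c=\varnothing$ of (ii). Conversely, assume (i), and let $a$ and $b$ be separated by $d$ in $G^{m\cdot c}$. By Theorem 3.7, $X_a$ and $X_b$ are conditionally independent given $(X_c,X_d)$. Therefore the kernel

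$$P(\mathrm dx_d\mid x_c)\,P(\mathrm dx_a\mid x_c,x_d)\,P(\mathrm dx_b\mid x_c,x_d)$$

is a version of the conditional distribution of $(X_a,X_b,X_d)$ given $X_c=x_c$. For $x_c$ outside a null set it thus equals the corresponding marginal of $P_{X_s|X_c=x_c}$. Its product form shows that, under this distribution, $X_a$ and $X_b$ are conditionally independent given $X_d$. There are finitely many triples $(a,b,d)$, so one null set serves for all of them. □

## 5. Concluding remarks

The proof in Koster (2002) rests on four separate arguments about paths. His Propositions 3.3 and 3.8 identify the edges after marginalizing and after conditioning, each by an induction with cases according to how often a path visits the last vertex removed. His Propositions 3.6 and 3.10 then transfer open paths in both directions, again once for each operation. Here Proposition 3.4 takes the place of all four, while Lemmas 3.3 and 3.6 only translate the definitions.

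Forré and Mooij (2018, Section 2.3), building on Hyttinen *et al.* (2014), extend the local rules to $\sigma$-connection graphs, which include MC graphs. They also prove separate one-vertex theorems for the two operations, and they too test separation by removing all other vertices. Those theorems concern separation only. The present argument gives, from the same proposition, the equality of the graphs obtained in different orders and the description of their edges.

The closest precedent for Section 3 is Sadeghi (2013). His Lemma 1 and Theorems 1 and 2 are the counterparts, for ribbonless graphs, of Corollary 3.5, Proposition 3.4 and Theorem 3.7. The plan of deducing the separation theorem from a composition law is borrowed from him. In that setting a path may not repeat a vertex, and a collider may be any ancestor of the conditioning set. A concatenation of paths therefore need not be a path, and the rule for passing through a vertex depends on the graph, so the composition law cannot be read off from Fact 2.2. Richardson and Spirtes (2002) give corresponding results for ancestral graphs.

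Several other ingredients are also known. Defining new edges by paths through the removed vertices goes back to the projection of Verma and Pearl (1990), and the condition in Definition 3.1 is the one Koster derives in his Proposition 3.11. Fact 2.3 is an algebraic form of the observation behind his Lemma 2.6. Fact 2.2 is a version of the identity $(x+y)^*=(x^*y)^*x^*$ of regular algebra (Conway 1971), whose connection with elimination in path problems is described by Backhouse and Carré (1975). Recording whether a vertex is reached by a head or by a tail is standard in algorithms for $d$-separation (Shachter 1998; Wienöbst *et al.* 2025).

Algebraic treatments of related graphs are due to Wermuth (2011), who uses operators on binary matrices for summary graphs, and to Zhao (2024), who uses an algebra of walks to treat marginalizing in graphs without lines. Zhao's matrices are indexed by vertices, one matrix for each type of edge, and separation is reached by way of directed walks and treks. The contribution of the present paper is to index by ends and to place the whole collider rule in $T_{m,c}$. This removes the intermediate classes of walks, and it covers lines and conditioning with no further argument.

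Finally, the proof of Proposition 3.4 uses no property of heads and tails other than Fact 2.3, and it does not use the finiteness of $V$. If $G^{m\cdot c}$ is taken to mean $G[m,c]$, then Theorem 3.7 holds, with the same proof, for infinite graphs and infinite sets $m$ and $c$.
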